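# Signal Recovery and a Sharp Large Sieve in $L_p$, $0<p<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a set $T$ occupy at most a fraction $\rho$ of every Nyquist interval. For every $0<p<\infty$ we find the least upper bound for the share of $\int|f|^p$ that a bandlimited function $f$ can place on such a set. It equals the share that $|\cos|^p$ places on intervals of relative length $\rho$ around its peaks. Consequently, for $0<p\le1$, minimization in $L_p$ removes any $p$-integrable noise whose support has Nyquist density below an explicit number $\rho_p$, and it can fail above $\rho_p$. Here $\rho_1=1/3$, compared with the bound $1/\pi$ of Donoho and Logan. As $p\to0$ the threshold rises to $1/2$, a density at which no method can always succeed.

**Key Words and Phrases.** Large Sieve. Paley–Wiener Spaces. Nyquist Density. Logan's Phenomenon. Nonconvex Recovery. Rearrangements.

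## 1 Introduction

The large sieve [15] limits the energy that a trigonometric polynomial can carry on a thinly spread set. Suppose the polynomial has period 1 and $n$ consecutive frequencies, and the set fills at most a fraction $\rho$ of each interval of length $1/(n-1)$. In the form given by Donoho and Logan [7], the sieve says that the set receives at most a fraction $2\rho$ of the energy.

The parallel theory on the line goes back to Boas [4]. Write $B_p(\Omega)$ for the entire functions of exponential type at most $\Omega$ that belong to $L_p(\mathbf R)$, and put $W=\Omega/\pi$. The *Nyquist density* of a measurable set $T$ is
$$\rho(T,W)=W\sup_t\big|T\cap[t,t+1/W]\big|.$$
For $f\in B_1(\Omega)$ and $f\in B_2(\Omega)$ respectively, Theorems 7 and 4 of [7] give
$$\int_T|f|\le\frac\pi2\,\rho(T,W)\int|f|,\qquad \int_T|f|^2\le2\rho(T,W)\int|f|^2. \tag{1}$$

We determine the exact dependence on the density, for every exponent. For $0\le r,\rho\le1$ set
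$$M_p(r)=\int_{-r/2}^{r/2}\cos^p\pi x\,dx,\qquad m_p=M_p(1),\qquad c_p(\rho)=\frac{M_p(\rho)}{m_p}.$$

**Main Theorem.** *Let $0<p<\infty$, let $T\subset\mathbf R$ be measurable, and let $f\in B_p(\Omega)$. If $\rho(T,W)\le\rho\le1$, then*
$$\int_T|f|^p\le c_p(\rho)\int_{\mathbf R}|f|^p. \tag{2}$$
*For no $p$ and $\rho$ can $c_p(\rho)$ be replaced by a smaller number.*

Since $c_1(\rho)=\sin(\pi\rho/2)$ and $c_2(\rho)=\rho+\pi^{-1}\sin\pi\rho$, the bounds (1) are the tangent lines at $\rho=0$ to two of these curves.

The closest later results known to us are the following. Husain and Littmann [12] extended the $L_1$ bound to long windows and to several variables. Baranov, Jaming, Kellay and Speckbacher [3, Theorem 5.1] treated model spaces and all $p\ge1$; in the present setting their theorem gives (2) with $(1+2\pi)^p\rho$ in place of $c_p(\rho)$. For large sieve inequalities for polynomials that allow $p<1$, see Erdélyi and Lubinsky [9]. Sharp results are known when the *total measure* of $T$ is prescribed: intervals are extremal in $B_2$ (Abreu and Speckbacher [1]), and arcs are extremal for polynomials in every $L_p$ (Gorbachev and Tikhonov [11]). Our sets may have infinite measure, and the critical configurations are periodic.

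For signal recovery the most important range of (2) is $p<1$. Donoho and Logan showed that impulsive noise can be removed below density $1/\pi$, and noted that density $1/2$ is too large. We shall see that the $L_1$ method stops at $1/3$, while smaller exponents cover the whole remaining gap.

Section 2 describes these applications. Sections 3 and 4 prove (2) for $p\ge1$ and for $p<1$, by different methods. Section 5 proves sharpness, and section 6 returns to trigonometric polynomials. All claims of sharpness refer to windows of exactly one Nyquist interval. Throughout we use the standard facts that $B_p(\Omega)\subset B_\infty(\Omega)$, and that each $f\in B_\infty(\Omega)$ has bounded derivatives on $\mathbf R$ and obeys $|f(x+iy)|\le\|f\|_\infty e^{\Omega|y|}$; see [5].

## 2 Sparse Sets and Recovery

We revisit the three problems of [7, section 2].

### 2.1 Exact Removal of Impulsive Noise

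Fix $0<p\le1$. We observe $y=b+n$, where $b\in B_\infty(\Omega)$ and the noise $n\in L_p$ vanishes outside an unknown set $T$. We estimate $b$ by solving
$$\text{minimize }\ \|y-\tilde b\|_p\quad\text{over }\tilde b\in B_\infty(\Omega). \tag{3}$$
For $p=1$ this is Logan's method [14]. Define $\rho_p$ by $c_p(\rho_p)=1/2$.

**Corollary 1** *Let $0<p\le1$, $b\in B_\infty(\Omega)$, and let $n\in L_p$ vanish off $T$. If $\rho(T,W)<\rho_p$, then $b$ is the unique solution of (3). For each $\rho>\rho_p$ there are such $b,n,T$ with $\rho(T,W)\le\rho$ for which $b$ is not a solution.*

The first assertion is a case of Lemma 2 below. The second is proved in section 5.

For $p<p'$ the ratio $\cos^{p'}\pi x/\cos^p\pi x$ decreases on $[0,1/2)$, so $c_p(\rho)$ increases with $p$. Also $c_p(\rho)\to\rho$ as $p\to0$. Thus
$$\rho_1=\tfrac13,\qquad\rho_{1/2}\approx0.394,\qquad\rho_{1/4}\approx0.439,\qquad\rho_p\uparrow\tfrac12\ \text{ as }p\downarrow0 .$$
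No method works at density $1/2$. Indeed, let $T$ consist of alternate intervals of length $1/(2W)$, and let $0\ne f\in B_p(\Omega)$. Both $T$ and $T^c$ have density $1/2$, and $0+f1_T=f-f1_{T^c}$ gives two explanations of the same data.

Thresholds tending to $1/2$ were found for $\ell_p$ decoding with random Gaussian matrices by Wang, Xu and Tang [18]. Corollary 1 is a deterministic counterpart. For $p<1$ the problem (3) is not convex, and we make no claim about algorithms. We also leave aside uniqueness at $\rho=\rho_p$.

**Lemma 2** *Let $0<p\le1$, $y=b+n$, $b\in B_\infty(\Omega)$, $n\in L_p$, and let $T$ be any set with $\rho=\rho(T,W)<\rho_p$. If $\tilde b\in B_\infty(\Omega)$ satisfies $\|y-\tilde b\|_p\le\|y-b\|_p$, then*
$$\|\tilde b-b\|_p^p\le\frac{2}{1-2c_p(\rho)}\int_{T^c}|n|^p .$$

The deduction from (2) follows [7, Lemma 2] and is given in the appendix.

### 2.2 A Sparse Signal Without Its Low Frequencies

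Now let $y=s+z+b$. Here $s$ is the wanted signal, $z$ is noise, and the unknown $b\in B_\infty(\Omega)$ masks the low frequencies.

**Corollary 3** *Let $0<p\le1$, $s,z\in L_p$, and $\rho=\rho(T,W)<\rho_p$. If $\tilde s$ minimizes $\|\tilde s\|_p$ subject to $y-\tilde s\in B_\infty(\Omega)$, then*
$$\|\tilde s-s\|_p^p\le\|z\|_p^p+\frac{2}{1-2c_p(\rho)}\Big(\|z\|_p^p+\int_{T^c}|s|^p\Big).$$

To see this, apply Lemma 2 with $n=s+z$ and $\tilde b=y-\tilde s$, and note that $\tilde s-s=z+b-\tilde b$.

### 2.3 Gaps in the Data

Suppose that the values of $f\in B_p(\Omega)$ are lost on $T$, where $0<p<\infty$ and $\rho=\rho(T,W)<1$. By (2),
$$\int_{\mathbf R}|f|^p\le\frac1{1-c_p(\rho)}\int_{T^c}|f|^p. \tag{4}$$
Inequalities of this kind are the subject of the Logvinenko–Sereda theorem; see Kovrijkine [13]. Inequality (4) gives the best constant at the Nyquist scale. For $p=2$, the product of the time-limiting and band-limiting projections has squared norm at most $\rho+\pi^{-1}\sin\pi\rho$. This gives an explicit convergence rate for the alternating projections of [8] at every density below 1.

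## 3 Concentration in $L_p$ for $p\ge1$

By a change of scale we take $\Omega=\pi$ in sections 3 and 4. We write $F=|f|^p$. When $p\geq1$ the argument also handles shorter windows.

**Theorem 4** *Let $1\le p<\infty$ and $0<r\le\delta\le1$. If $|T\cap[t,t+\delta]|\le r$ for all $t$, then for $f\in B_p(\pi)$*
$$\int_T|f|^p\le\frac{M_p(r)}{M_p(\delta)}\int|f|^p. \tag{5}$$

The case $\delta=1$ is (2). We shall dilate each component of $T$ about its midpoint. Lemmas 5 and 6 show that the mass captured by the best translate grows at least as fast as it does for the cosine. Lemma 7 controls the density. Deforming intervals until they collide is a familiar device in rearrangement theory [6].

For $|x|<1/2$, $0<a<1/2$ and integers $k\neq0$, put
$$\omega(x)=\cos^{p-1}(\pi x)\,\frac{\sin\pi x}{\pi x},\qquad e_k(x)=\frac{x^2}{k^2-x^2},$$
$$Q(a)=\int_{-a}^a\omega,\qquad\bar e_k(a)=\frac1{Q(a)}\int_{-a}^a\omega\,e_k .$$

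**Lemma 5** *Let $p\ge1$, $f\in B_\infty(\pi)$ and $0<a<1/2$. Then*
$$Q(a)F(0)\le\int_{-a}^aF+Q(a)\sum_{k\ne0}\bar e_k(a)F(k), \tag{6}$$
$$\int_{-a}^aF\le\frac{Q(a)}{2\omega(a)}\big(F(a)+F(-a)\big)+Q(a)\sum_{k\ne0}\big(e_k(a)-\bar e_k(a)\big)F(k). \tag{7}$$
*Both are equalities for $f(x)=\cos\pi x$. The functions $\bar e_k(a)$, $e_k(a)-\bar e_k(a)$ and $Q(a)/(a\omega(a))$ are nonnegative and nondecreasing.*

**Proof.** We use an interpolation formula of the classical Bernstein–Riesz kind. For $|x|<a$, integrate
$$\frac{zf(z)}{(z^2-a^2)(z-x)\sin\pi z}$$
around the squares with vertices $(n+\frac12)(\pm1\pm i)$. On these, $f(z)/\sin\pi z$ is uniformly bounded, so the integrals tend to zero. The residues give
$$f(x)=\frac{\sin\pi x}{\pi x}\Big[\frac{\pi\big((a+x)f(a)+(a-x)f(-a)\big)}{2\sin\pi a}+\sum_{k\ne0}(-1)^kd_k(x)f(k)\Big],$$
where
$$d_k(x)=\frac{k(a^2-x^2)}{(k-x)(k^2-a^2)}>0 .$$
The formula holds in particular for $\cos\pi x$. It therefore expresses $f(x)/\cos\pi x$ as a convex combination of the values of the same quotient at $\pm a$ and at the nonzero integers. Jensen's inequality yields
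$$F(x)\le\omega(x)\Big[\frac{(a+x)F(a)+(a-x)F(-a)}{2a\,\omega(a)}+\sum_{k\ne0}d_k(x)F(k)\Big], \tag{8}$$
with equality for the cosine.

The even part of $d_k(x)$ is $e_k(a)-e_k(x)$, so integration of (8) over $[-a,a]$ gives (7). Putting $x=0$ in (8) and writing $|u|$ for $a$, we get
$$\omega(u)F(0)\le\tfrac12\big(F(u)+F(-u)\big)+\omega(u)\sum_{k\neq0} e_k(u)F(k).$$
Integration over $|u|<a$ gives (6).

On $(0,1/2)$ the function
$$-\omega'(x)/\omega(x)=(p-1)\pi\tan\pi x+1/x-\pi\cot\pi x$$
is positive and increasing. Hence $\omega(at)/\omega(a)$ is nondecreasing in $a$ for $|t|\le1$. So is its integral over $|t|\le 1$, which is $Q(a)/(a\omega(a))$. Finally, $2a\omega(a)\le Q(a)$ and $0\le\bar e_k\le e_k$, so
$$0\le\bar e_k'(a)=\frac{2\omega(a)}{Q(a)}\big(e_k(a)-\bar e_k(a)\big)\le\frac{e_k(a)}a\le e_k'(a).\qquad\blacksquare$$

In the next two lemmas, $T=\bigcup_j[t_j-a_j,t_j+a_j]$ is a finite union of disjoint intervals, numbered from left to right, with all $a_j>0$.

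**Lemma 6** *Let $p\ge1$, $f\in B_\infty(\pi)$, and $2a_j\le r<1$ for all $j$. Suppose that $N=\int_TF$ equals $\sup_t\int_{T+t}F$. Then*
$$D:=\sum_ja_j\big(F(t_j+a_j)+F(t_j-a_j)\big)\ \ge\ \frac{rM_p'(r)}{M_p(r)}\,N .$$

**Proof.** Let $R=r/2$ and $S=\sup_t\sum_jQ(a_j)F(t_j+t)<\infty$. Put
$$\alpha=\sum_{k\neq0}\bar e_k(R),\qquad\beta=\sum_{k\neq0}\big(e_k(R)-\bar e_k(R)\big),\qquad\gamma=\frac{Q(R)}{2R\,\omega(R)} .$$
Apply (6) to $f(t_j+t+\cdot)$ and (7) to $f(t_j+\cdot)$, with $a=a_j$, and sum over $j$. The monotonicity in Lemma 5 gives
$$S\le N+\alpha S,\qquad N\le\gamma D+\beta S .$$
The cases of equality, with $a=R$, read
$$Q(R)=M_p(r)+\alpha Q(R),\qquad M_p(r)=\gamma\,rM_p'(r)+\beta Q(R).$$
Thus $1-\alpha=M_p(r)/Q(R)>0$, and $S\le NQ(R)/M_p(r)$. It follows that
$$\gamma D\ge N\Big(1-\frac{\beta Q(R)}{M_p(r)}\Big)=\gamma\,\frac{rM_p'(r)}{M_p(r)}\,N .\qquad\blacksquare$$

Write $d(T)=\sup_t|T\cap[t,t+\delta]|$ and $T_s=\bigcup_j[t_j-sa_j,t_j+sa_j]$.

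**Lemma 7** *If $s\ge1$ and the intervals forming $T_s$ are disjoint, then $d(T_s)\le s\,d(T)$.*

**Proof.** Choose a window $I$ of length $\delta$ maximizing $|T_s\cap I|$. If its left end lies in a component of $T_s$, slide it left to the start of that component. Otherwise slide it right to the start of the next component. Neither move decreases $|T_s\cap I|$. So we may assume that $I$ starts at $t_i-sa_i$. Let $l$ index the last component that meets $I$ in positive measure.

If component $l$ lies inside $I$, then $|T_s\cap I|\le s|T\cap I|$. If $l=i$, then $|T_s\cap I|\le s\min(\delta,2a_i)\le s\,d(T)$.

In the remaining case put $h=\delta-(t_l-t_i)$. The part of component $l$ inside $I$ has length
$$\theta=h+s(a_l-a_i)\in(0,2sa_l).$$
We must have $2sa_l-\theta\le2sa_i$, since otherwise moving $I$ right by slightly more than $2sa_i$ would increase $|T_s\cap I|$. This inequality says $h\ge s(a_l-a_i)$, so $2h\ge\theta>0$.

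Now consider the window of length $\delta$ starting at $t_i-a_i$. It contains components $i,\dots,l-1$ of $T$. Its intersection with component $l$ has length $\min(2a_l,\,h+a_l-a_i)$, which is at least $\theta/s$ because $h>0$. Hence $d(T)\ge|T_s\cap I|/s$. ∎

**Proof of Theorem 4.** We may assume $r<\delta$. First let $T$ be a finite union as above. We use induction on the number of components, for all $r$ at once. Since $d(T)\le r<\delta$, each component has length at most $r$.

Let $s^*>1$ be the first $s$ at which either $sr=\delta$ or two intervals of $T_s$ touch. Put
$$N(s)=\max_t\int_{T_s+t}F .$$
The maximum exists because $F\in L_1$, and $N$ is Lipschitz because $F$ is bounded. Fix $1\le s<s^*$ and a maximizing $t$. Lemma 6, applied to $T_s+t$ with $sr$ in place of $r$, gives
$$\liminf_{\eta\downarrow0}\frac{N(s+\eta)-N(s)}\eta\ge\sum_ja_j\big(F(t+t_j+sa_j)+F(t+t_j-sa_j)\big)\ge\frac{rM_p'(sr)}{M_p(sr)}N(s).$$
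So $N(s)/M_p(sr)$ is nondecreasing on $[1,s^*]$. It remains to show that its value at $s^*$ is at most $M_p(\delta)^{-1}\int F$.

If $s^*r=\delta$, as always happens when there is one component, this is trivial. Otherwise $T_{s^*}$ has fewer components than $T$, and $d(T_{s^*})\le s^*r$ by Lemma 7 and continuity. The induction hypothesis then applies to its translates.

A bounded measurable $T$ differs by measure less than $\epsilon$ from a finite union of intervals $U$. Then $d(U)\le r+\epsilon$ and $\int_TF\le\int_UF+\epsilon\|F\|_\infty$, and we let $\epsilon\to0$. Unbounded sets follow by monotone convergence. ∎

## 4 Concentration in $L_p$ for $p<1$

**Theorem 8** *Let $0<p<1$ and $0\le\rho\le1$. If $|T\cap[t,t+1]|\le\rho$ for all $t$, then $\int_T|f|^p\le c_p(\rho)\int|f|^p$ for every $f\in B_p(\pi)$.*

Throughout this section $0<p<1$. Jensen's inequality is no longer available. We replace it by a linear nonlocal inequality for $F$ itself (Lemma 9), whose operator can be inverted on periodic functions (Lemma 10). Lemmas 11 and 12 then let us compare an arbitrary set with a periodic one.

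Define $J(t)=t^{-2}|\sin\pi t|^{-p}$ and
$$\mathcal LG(x)=\int_0^\infty\big[G(x+t)+G(x-t)-2|\cos\pi t|^p\,G(x)\big]J(t)\,dt. \tag{9}$$
Because $p<1$, this converges absolutely if $G$ is bounded and is $C^2$ near $x$. Moreover, in either the $L_1$ or the $L_\infty$ norm with respect to $x$, the bracket is at most
$$C\min(t^2,1)\,\big(\|G\|+\|G''\|\big). \tag{10}$$

**Lemma 9** *If $f\in B_\infty(\pi)$, $x\in\mathbf R$ and $f(x)\ne0$, then $\mathcal L|f|^p(x)\ge0$.*

**Proof.** We may take $x=0$ and $f(0)=1$. Replacing $f(z)$ by $\frac12\big(f(z)+\overline{f(\bar z)}\big)$ preserves $f(0)$ and does not increase $|f|$ on $\mathbf R$. So we may also take $f$ real on $\mathbf R$.

We use a function of the kind introduced by Pichorides [16]:
$$\Psi(\zeta)=|\zeta|^p\cos\big(p(|\arg\zeta|-\pi/2)\big),\qquad|\arg\zeta|\le\pi .$$
It equals $\operatorname{Re}(-i\zeta)^p$ in the upper half-plane and $\operatorname{Re}(i\zeta)^p$ in the lower one. Near a nonzero real point it is the maximum of the harmonic continuations of these two functions. Also $\Psi\ge0=\Psi(0)$. Hence $\Psi$ is continuous and subharmonic in the plane. On the real axis it equals $\cos(p\pi/2)|\zeta|^p$.

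Since $\cot\pi z$ maps the upper half-plane into the open lower half-plane, $\Psi(\cot\pi z)$ is harmonic there. Thus
$$u(z)=\Psi\big(f(z)/\sin\pi z\big)-\Psi(\cot\pi z)$$
is subharmonic for $\operatorname{Im}z>0$. It is bounded in each half-plane $\operatorname{Im}z\ge\eta>0$, so it is majorized there by its Poisson integral. For $\eta\le1$ we have $|u(t+i\eta)|\le C|\sin\pi t|^{-p}$. Letting $\eta\to0$, we obtain by dominated convergence
$$\frac{u(iy)}y\le\frac{\cos(p\pi/2)}\pi\int_0^\infty\frac{F(t)+F(-t)-2|\cos\pi t|^p}{(t^2+y^2)\,|\sin\pi t|^p}\,dt .$$
As $y\downarrow0$ the integral tends to $\mathcal LF(0)$. On the other hand $f(iy)=1+if'(0)y+O(y^2)$ with $f'(0)$ real. For small $y$, therefore,
$$u(iy)=\frac{\operatorname{Re}\big(f(iy)^p\big)-\cosh^p\pi y}{\sinh^p\pi y}=O(y^{2-p})=o(y).$$
Hence $\mathcal LF(0)\ge0$. ∎

**Lemma 10** *There is a constant $\kappa=\kappa(p)>0$ such that, for every smooth $h$ of period 1,*
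$$\mathcal L\Big(\int_0^1|\sin\pi(\cdot-y)|^p\,h(y)\,dy\Big)=\kappa h .$$

**Proof.** By (10) it suffices to treat $h(x)=e^{2\pi inx}$. Recall that $\sum_k(t+k)^{-2}=\pi^2/\sin^2\pi t$. The convolution and $\mathcal L$ therefore multiply $h$ by, respectively,
$$s_n=2\int_0^{1/2}\sin^p\pi t\,\cos2\pi nt\,dt,\qquad\lambda_n=2\pi^2\int_0^{1/2}\frac{\cos2\pi nt-\cos^p\pi t}{\sin^{p+2}\pi t}\,dt .$$
Both sequences are even in $n$, and $s_0,\lambda_0>0$. We use the identity
$$\frac2\pi\frac d{dt}\big[\sin^{\alpha+1}\pi t\,\cos(2n+1)\pi t\big]=\sin^\alpha\pi t\,\big[(\alpha-2n)\cos2\pi nt+(\alpha+2n+2)\cos2\pi(n+1)t\big].$$
With $\alpha=p$, integration over $(0,1/2)$ gives
$$(2n+2+p)\,s_{n+1}=(2n-p)\,s_n .$$
With $\alpha=-p-2$, first subtract the identity
$$\frac2\pi\frac d{dt}\cot^{p+1}\pi t=(2\alpha+2)\sin^\alpha\pi t\,\cos^p\pi t .$$
The function being differentiated is then $\big(\cos(2n+1)\pi t-\cos^{p+1}\pi t\big)/\sin^{p+1}\pi t$. It vanishes at $1/2$ and is $O(t^{1-p})$ at $0$. Integration gives
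$$(2n-p)\,\lambda_{n+1}=(2n+2+p)\,\lambda_n .$$
So $\lambda_ns_n=\lambda_0s_0$ for all $n$, and we take this number as $\kappa$. ∎

Call $v$ a *profile* if it is bounded, nonnegative, even, of period 1, and nonincreasing on $[0,1/2]$. Profiles are superpositions of indicators of centered arcs of $\mathbf R/\mathbf Z$. The overlap of two arcs is a nonincreasing function of the distance between their centers. Hence the convolution of two profiles on the circle is a profile.

For a bounded measurable $w\ge0$ on $\mathbf R$ and a profile $v$, write $w\prec v$ if
$$\int_Aw\le\int_{-|A|/2}^{|A|/2}v\quad\text{for every measurable $A$ contained in an interval of length 1.}$$
Such relations can be added, and they are unaffected by translating $w$. Also, for a profile $v$ and a constant $c\ge0$,
$$w\prec v+c\quad\Longrightarrow\quad(w-c)_+\prec v, \tag{11}$$
as one sees by testing the hypothesis on $A\cap\{w>c\}$.

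Call a nonnegative $K\in L_1(\mathbf R)$ *admissible* if, for every profile $v$, the function $K*v$ is a profile and $w\prec v$ implies $K*w\prec K*v$. By Fubini's theorem, a nonnegative superposition of admissible kernels is admissible if it is integrable.

We need the rearrangement inequality on the circle, due to Baernstein and Taylor [2] and to Friedberg and Luttinger [10]. *Let $g,h$ be bounded nonnegative measurable functions of period 1, let $g^*,h^*$ be the profiles equimeasurable with them, and let $k$ be a profile. Then*
$$\int_0^1\!\!\int_0^1g(x)k(x-y)h(y)\,dx\,dy\le\int_0^1\!\!\int_0^1g^*(x)k(x-y)h^*(y)\,dx\,dy. \tag{12}$$

**Lemma 11** *The indicator of any interval of integer length is admissible. So is $1_{[k-a,k+a]}$ for $k\in\mathbf Z$ and $0<a\le1/2$.*

**Proof.** If $K$ is the indicator of a unit interval and $w\prec v$, then $K*w\le\int_0^1v=K*v$ pointwise. Adding such kernels proves the first claim.

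For the second, translation reduces us to $K=1_{[-a,a]}$ and a test set $A\subset[0,1]$. We already know that $K*v$ is a profile. Choose $\tau$ maximizing $V(\tau)=\int_\tau^{\tau+1}w$ over $[-a,a]$. Let $\bar w$ be the periodic extension of $w$ from $[\tau,\tau+1)$. We claim that
$$K*w\le K*\bar w\quad\text{on }[0,1]. \tag{13}$$
For $x\in[0,1]$, the interval $[x-a,x+a]$ can leave $[\tau,\tau+1]$ only along $[x-a,\tau]$ or along $[\tau+1,x+a]$. In the first case $x-a\in[-a,a]$, and
$$\int_{x-a}^\tau(\bar w-w)=V(\tau)-V(x-a)\ge0 .$$
In the second case $x+a-1\in[-a,a]$, and
$$\int_{\tau+1}^{x+a}(\bar w-w)=V(\tau)-V(x+a-1)\ge0 .$$
This proves (13).

Let $A^*=[-|A|/2,|A|/2]$, and let $g$ be the profile $K*1_{A^*+\mathbf Z}$. The relation $w\prec v$ gives $\int_{-b}^b\bar w^*\le\int_{-b}^bv$ for $0\le b\le1/2$. Using (13), then (12), and then the representation of $g$ by centered arcs, we get
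$$\int_AK*w\le\int_AK*\bar w\le\int_{-1/2}^{1/2}g\,\bar w^*\le\int_{-1/2}^{1/2}g\,v=\int_{A^*}K*v .\qquad\blacksquare$$

**Lemma 12** *If $0<\epsilon<1/2$ and $p\pi\cot\pi\epsilon\ge4$, then $J_\epsilon(t)=J(\max(|t|,\epsilon))$ is admissible.*

**Proof.** The kernel is integrable. We decompose it, almost everywhere, into the kernels of Lemma 11. For $0<a<1/2$ put $\sigma=(\sin\pi a)^{-p}$ and $q=p\pi\cot\pi a$, so that $0<q<1/a$. Set
$$D_k(a)=-J'(k+a)=\sigma\big[q(k+a)^{-2}+2(k+a)^{-3}\big]\qquad(k\ge0),$$
$$U_k(a)=J'(k-a)=\sigma\big[q(k-a)^{-2}-2(k-a)^{-3}\big]\qquad(k\ge1).$$
For $k\ge1$ we have $U_k\le D_k$, because convexity of $t^{-3}$ gives
$$q\big[(k-a)^{-2}-(k+a)^{-2}\big]\le\frac1a\int_{k-a}^{k+a}\frac{2\,dt}{t^3}\le2(k-a)^{-3}+2(k+a)^{-3}.$$

*Step 1: the peaks at the nonzero integers.* Write $U_k^\pm$ for the positive and negative parts of $U_k$, and put
$$H=\sum_{k\ge1}\int_0^{1/2}U_k^+(a)\big(1_{[k-a,k+a]}+1_{[-k-a,-k+a]}\big)\,da .$$
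Since $aU_k^+\le\sigma(k-\frac12)^{-2}$, this kernel is integrable, and hence admissible. The remainder $E=J_\epsilon-H$ is even, and locally absolutely continuous away from the nonzero integers. For $\nu=-E'$ and $k\ge1$ we find
$$\nu(a)=D_0(a)1_{\{a>\epsilon\}},\qquad\nu(k+a)=D_k-U_k^+,\qquad\nu(k-a)=U_k^- .$$
All of these are nonnegative. Moreover
$$E(k-a)-E(k+a)=J(k-a)-J(k+a)=O(a^{1-p}).$$
As $E$ is nonincreasing on both sides of $k$, its one-sided limits there are finite and equal. Finally $E(k+\frac12)=(k+\frac12)^{-2}\to0$. Writing $\chi_b=1_{[-b,b]}$, we conclude that
$$E=\int_0^\infty\nu(b)\chi_b\,db=\int_0^{1/2}\Big[\sum_{j\ge0}\nu(j+a)\chi_{j+a}+\sum_{k\ge1}\nu(k-a)\chi_{k-a}\Big]da. \tag{14}$$

*Step 2: comparison of the weights.* Let $\nu_+=\sum_{j\ge0}\nu(j+a)$ and $\nu_-=\sum_{k\ge1}\nu(k-a)$. We claim that $\nu_-\le\nu_+$.

If $a\le\epsilon$, then $q\ge4$, so every $U_k$ is positive and $\nu_-=0$. If $a>\epsilon$, we use
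$$\nu(k+a)-\nu(k-a)=D_k-|U_k|\ge2\sigma\big[(k+a)^{-3}-(k-a)^{-3}\big].$$
When $U_k\ge0$ this holds because the left side is nonnegative. When $U_k<0$ it follows by dropping the terms in $q$. Since $\nu(a)\ge2\sigma a^{-3}$, summation gives
$$\nu_+-\nu_-\ge2\sigma\sum_{j\ge0}\big[(j+a)^{-3}-(j+1-a)^{-3}\big]\ge0 .$$

*Step 3: pairing.* The bracket in (14) vanishes if $\nu_+=0$. Otherwise it equals
$$\Big(1-\frac{\nu_-}{\nu_+}\Big)\sum_j\nu(j+a)\chi_{j+a}+\sum_{j,k}\frac{\nu(j+a)\,\nu(k-a)}{\nu_+}\big(\chi_{j+a}+\chi_{k-a}\big).$$
The coefficients are nonnegative, and almost everywhere
$$\chi_{j+a}=1_{[-j-a,\,j-a]}+1_{[j-a,\,j+a]},\qquad\chi_{j+a}+\chi_{k-a}=1_{[-j-a,\,k-a]}+1_{[-k+a,\,j+a]} .$$
Lemma 11 covers each interval on the right. So $E$ is admissible, and so is $J_\epsilon=H+E$. ∎

The last step compares an obstacle problem with its symmetrized version, in the spirit of Talenti [17].

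**Proof of Theorem 8.** On $\mathbf R$ we have $m_p|f|^p=\int_0^1|\operatorname{Re}(e^{i\pi\theta}f)|^p\,d\theta$, so we may assume that $f$ is real there. Let $\psi\ge0$ be smooth and compactly supported, with integral 1, and put $G=F*\psi$. Then $G,G''\in L_1$.

For $\eta>0$ the function $F_\eta=|f+i\eta|^p$ is smooth with bounded derivatives, and $\mathcal LF_\eta\ge0$ by Lemma 9. Hence $\mathcal L(F_\eta*\psi)\ge0$. As $\eta\to0$ we have $F_\eta*\psi\to G$ uniformly, together with second derivatives. By (10),
$$\mathcal LG\ge0. \tag{15}$$

Choose a smooth profile $w_0$ with $w_0\ge1$ on $[-\rho/2,\rho/2]$. Then $1_T\prec w_0$. Put
$$c=\frac1{m_p}\int_{-1/2}^{1/2}w_0(x)\cos^p\pi x\,dx,\qquad v(x)=\frac1\kappa\int_0^1|\sin\pi(x-y)|^p\big(c-w_0(y)\big)\,dy .$$
By Lemma 10, $\mathcal Lv=c-w_0$. Up to an additive constant, $\kappa v$ is the circular convolution of the profiles $1-|\sin\pi x|^p$ and $w_0$. The choice of $c$ makes $v(1/2)=0$. So $v$ is a smooth profile.

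Take $\epsilon$ as in Lemma 12, and let $\mathcal L_\epsilon$ be the operator (9) with $J_\epsilon$ in place of $J$. Thus
$$\mathcal L_\epsilon g=J_\epsilon*g-\Lambda g,\qquad\Lambda=\int_{\mathbf R}|\cos\pi t|^pJ_\epsilon(t)\,dt>0 .$$
Put $c_\epsilon=c+\|\mathcal L_\epsilon v-\mathcal Lv\|_\infty$. By (10), $c_\epsilon\to c$ as $\epsilon\to0$. By construction,
$$J_\epsilon*v+w_0\le\Lambda v+c_\epsilon. \tag{16}$$

Define $\phi_0=0$ and
$$\phi_{n+1}=\Lambda^{-1}\big(J_\epsilon*\phi_n+1_T-c_\epsilon\big)_+ .$$
This sequence is nondecreasing. If $\phi_n\prec v$, then Lemma 12 and (16) give $J_\epsilon*\phi_n+1_T\prec\Lambda v+c_\epsilon$, and (11) gives $\phi_{n+1}\prec v$. By induction $\phi_n\prec v$ for all $n$; in particular $\phi_n\le v(0)$ almost everywhere. The limit $\phi$ therefore satisfies, almost everywhere,
$$0\le\phi\le v(0),\qquad1_T-c_\epsilon\le-\mathcal L_\epsilon\phi .$$
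Multiply by $G$ and integrate. Since $J_\epsilon$ is even, (15) gives
$$\int_TG-c_\epsilon\int G\le-\int\phi\,\mathcal L_\epsilon G\le v(0)\,\|\mathcal LG-\mathcal L_\epsilon G\|_1 .$$
By (10) the right side tends to 0 with $\epsilon$. Thus $\int_TG\le c\int G$.

Now let $\psi$ run through an approximate identity, so that $G\to F$ in $L_1$. Then let $w_0$ tend in $L_1[-\frac12,\frac12]$ to the indicator of $[-\rho/2,\rho/2]$, so that $c\to c_p(\rho)$. ∎

## 5 Sharpness

The next result completes the proof of the Main Theorem.

**Theorem 13** *Let $0<p<\infty$ and $0<\rho\le1$. The supremum of $\int_T|f|^p\big/\int|f|^p$, over nonzero $f\in B_p(\Omega)$ and sets with $\rho(T,W)\le\rho$, equals $c_p(\rho)$.*

**Proof.** Theorems 4 and 8 give the upper bound. By scaling, the supremum does not depend on $\Omega$.

Fix a nonzero Schwartz function $\varphi$ with spectrum in $[-\pi,\pi]$. For any bounded measurable $h$ of period 1, Fejér's lemma on periodic averages gives
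$$\epsilon\int|\varphi(\epsilon x)|^p\,h(x)\,dx\longrightarrow\int|\varphi|^p\cdot\int_0^1h\qquad(\epsilon\downarrow0). \tag{17}$$
Let $0<\rho'<\rho$, $T=\mathbf Z+[-\rho'/2,\rho'/2]$ and $f(x)=\varphi(\epsilon x)\cos\pi x$. Then $f\in B_p(\pi(1+\epsilon))$, and for small $\epsilon$ we have $\rho(T,1+\epsilon)\le(1+\epsilon)\rho'\le\rho$. By (17) the ratio tends to $c_p(\rho')$. Now let $\rho'\uparrow\rho$. ∎

We can now finish Corollary 1. If $\rho>\rho_p$, Theorem 13 supplies $f\in B_p(\Omega)$ and $T$ with $\rho(T,W)\le\rho$ and $\int_T|f|^p>\int_{T^c}|f|^p$. Take $b=0$ and $n=f1_T$. Then $\|y-f\|_p<\|y-b\|_p$, so $b$ does not solve (3).

Letting $\rho\to0$ gives the inequality for measures, which is the form considered in [4] and [7].

**Corollary 14** *Let $0<p<\infty$, let $\mu$ be a positive Borel measure, and let $f\in B_p(\Omega)$. Then*
$$\int|f|^p\,d\mu\le\frac W{m_p}\Big(\sup_t\mu[t,t+1/W]\Big)\int|f|^p,$$
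*and the constant is best possible.*

**Proof.** Normalize so that $W=1$ and $\sup_t\mu[t,t+1]=1$. For an integer $N\ge1$ and $0<\rho\le1/N$, put
$$\ell_j=\rho\,\mu\big[\tfrac jN,\tfrac{j+1}N\big),\qquad T=\bigcup_j\big[\tfrac jN,\tfrac jN+\ell_j\big).$$
A unit window starting at $j/N+\theta$, with $0\le\theta<1/N$, meets $T$ in measure
$$(\ell_j-\theta)_++\min(\ell_{j+N},\theta)+\sum_{j<i<j+N}\ell_i\ \le\ \max(\ell_j,\ell_{j+N})+\sum_{j<i<j+N}\ell_i\ \le\ \rho .$$
Apply (2) and divide by $\rho$. Let $\rho\to0$ and then $N\to\infty$, using Fatou's lemma each time. Since $c_p(\rho)/\rho\to1/m_p$, the inequality follows. The same limit and Theorem 13 show that the constant cannot be lowered. ∎

## 6 Periodic Signals

We return to the setting of the large sieve, where the bound is attained.

**Theorem 15** *Let $n\ge2$ and $S(\alpha)=\sum_{k=m+1}^{m+n}a_ke^{2\pi ik\alpha}$. Let $T$ be a measurable set of period 1 with $\rho(T,n-1)\le\rho\le1$. Then for $0<p<\infty$*
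$$\int_{T\cap[0,1]}|S|^p\le c_p(\rho)\int_0^1|S|^p .$$
*Equality holds when $a_{m+1}=a_{m+n}=1$, the other coefficients vanish, and $T=(n-1)^{-1}\big(\mathbf Z+[-\rho/2,\rho/2]\big)$.*

**Proof.** We may assume $\rho<1$. With $\varphi$ as in section 5, the function
$$f(\alpha)=\varphi(\epsilon\alpha)\,e^{-\pi i(2m+n+1)\alpha}\,S(\alpha)$$
belongs to $B_p(\pi(n-1+\epsilon))$. Also $\rho(T,n-1+\epsilon)\le(1+\epsilon)\rho$. Apply (2) and let $\epsilon\to0$, using (17). In the stated example $|S(\alpha)|=2|\cos\pi(n-1)\alpha|$, which gives equality. ∎

## 7 Appendix

We prove Lemma 2. Put $h=\tilde b-b=n-(y-\tilde b)$. Then $h\in L_p$, so $h\in B_p(\Omega)$. Since $|\cdot|^p$ is subadditive for $p\le1$,
$$\int|n|^p\ \ge\ \int|n-h|^p\ \ge\ \int_T\big(|n|^p-|h|^p\big)+\int_{T^c}\big(|h|^p-|n|^p\big).$$
Rearranging and applying (2) to $h$, we get
$$2\int_{T^c}|n|^p\ \ge\ \int|h|^p-2\int_T|h|^p\ \ge\ \big(1-2c_p(\rho)\big)\int|h|^p .\qquad\blacksquare$$
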